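# DEPENDENCE OF OPTIMAL SIMULTANEOUS CONFIDENCE BOUNDS ON THE CONFIDENCE LEVEL

Claude

*Autonomous unpublished manuscript*

A simultaneous confidence bound for a regression function is ordinarily a fixed shape multiplied by a critical constant. We determine when one shape minimizes average width, with respect to a given measure $\mu$, at every confidence level. The shape must be of Scheffé type, and the location of the largest standardized error must be independent of its size. The smooth connected hypersurfaces of directions for which this happens are exactly the isoparametric ones. For arbitrary $\mu$, we show that the optimal bounds at levels above $1/2$ are nested, and that some fixed shape has efficiency at least $\{1+(t_0/t_1)^{1/2}\}/2$ at all levels whose $t$-quantiles lie in $[t_0,t_1]$. For one-sided bounds the threshold $1/2$ is best possible, and so is the efficiency bound when the variance is known.

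AMS *subject classifications.* 62J15, 52A40, 53C40.

*Key words and phrases.* Simultaneous confidence bounds, average width, nested confidence sets, isoparametric hypersurfaces.

**1. Introduction.** Naiman (1984) showed that many simultaneous confidence bounds minimize average width with respect to a suitable measure, and he constructed the measure from the bound. His construction involves the confidence level. For the Scheffé-type bound over an interval, for example, the proportion of mass at the endpoints changes with the level. In the earlier theorem of Bohrer (1973), one measure serves for all high levels. We ask which measures behave like Bohrer's, and what happens for the others.

Suppose that $\mathbf Y=A\beta+\mathbf e$, where $A$ is a known $n\times k$ matrix of rank $k\ge2$ and the errors are independent $N(0,\sigma^2)$ variables. After a linear change of parameters we may take $A'A=I$. Let $\hat\beta$ and $S^2$ be the usual estimators, and put $\mathbf B=S^{-1}(\beta-\hat\beta)$. This vector has the spherical $t$-distribution with $\nu=n-k$ degrees of freedom. The value $\nu=\infty$ stands for known variance. We write $g$ for the density of $\mathbf B$, and $F$ and $T$ for the distribution functions of $\|\mathbf B\|$ and $B_1$.

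A *bound* over a Borel set $X\subseteq R^k$ is a measurable function $\phi:X\to[0,\infty]$. It gives the simultaneous statements $x'\beta\le x'\hat\beta+S\phi(x)$, whose coverage probability is

$$p(\phi)=P\{\mathbf B\in A(\phi)\},\qquad A(\phi)=\{b: x'b\le\phi(x),\ \text{all }x\in X\}. \tag{1.1}$$

Fix a measure $\mu$ on $X$ with $0<\int\|x\|\,d\mu<\infty$, and scale it so that this integral is 1. A bound is *$\mu$-optimal at level* $1-\alpha$ if it minimizes $\int\phi\,d\mu$ subject to $p(\phi)\ge1-\alpha$.

In applications one chooses a shape $\phi$ and reports $c_\alpha\phi$, where $c_\alpha$ is a critical constant. The resulting bounds are nested, so they can be inverted to give $p$-values. Someone who wants the smallest average width needs to know whether this practice can be optimal and how much it can lose. If the shape is optimized separately at each level, there is the further question of whether the 99% bound might cross the 95% bound.

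Earlier work treats one level at a time. This is true of Hoel (1951), of the complete class results of Piegorsch (1985), and of the optimality results of Freyberger and Rai (2018) and Montiel Olea and Plagborg-Møller (2019). Naiman's measure has reappeared in convex geometry as a weighted surface area measure. Existence and uniqueness theorems for it are given by Huang, Xi and Zhao (2021) and Kryvonos and Langharst (2023). We know of no previous treatment of the questions above.

In Section 2 we prove that optimal bounds at levels above $1/2$ are nested, for every $\mu$, $k$ and $\nu$. This can fail at levels arbitrarily close to $1/2$ from below. Section 3 characterizes the measures for which one shape is always optimal (Theorem 3.1). It also identifies them when they are absolutely continuous, which gives a converse to Bohrer's theorem, and when their directions form a smooth connected hypersurface (Theorem 3.2). The examples in Section 4 show that symmetry accounts for all such measures when $k=2$, but not in general. Section 5 bounds the loss from using a fixed shape. Appendix 1 contains the proof of Theorem 3.2, and Appendix 2 deals with two-sided bounds.

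**2. A general nesting result.** Let $U$ be the unit sphere in $R^k$. Define a probability measure $\bar\mu$ on $U$ by

$$\int_U f\,d\bar\mu=\int_{X-\{0\}}\|x\|\,f(x/\|x\|)\,\mu(dx).$$

The letters $K$ and $L$ will denote closed convex sets containing the origin. Put

$$h_K(x)=\sup_{b\in K}x'b,\qquad w(K)=\int_U h_K\,d\bar\mu=\int_Xh_K\,d\mu,$$

and write $P(K)=P(\mathbf B\in K)$ and $q(K)=T^{-1}(P(K))$. We index levels above $1/2$ by $t=T^{-1}(1-\alpha)>0$, and define

$$W(t)=\inf\{w(K):q(K)\ge t\}.$$

A set attaining this infimum is a *minimizer at* $t$. We have $h_{A(\phi)}\le\phi$ on $X$ and $A(h_K)\supseteq K$. Hence $W(t)$ is the optimal average width, and $\phi$ is $\mu$-optimal if and only if $A(\phi)$ is a minimizer and $\phi=h_{A(\phi)}$ a.e. $[\mu]$. Comparison with half-spaces and balls gives $t\le W(t)<\infty$.

We use the following inequality. If $0<P(K),P(L)<1$ and $0<\lambda<1$, then

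$$q(\lambda K+(1-\lambda)L)\ge\lambda q(K)+(1-\lambda)q(L). \tag{2.1}$$

This is due to Ehrhard (1983) for $\nu=\infty$, and to Huang, Tang and Wang (2026, Theorem 1.3) for $\nu<\infty$. See also Byczkowski, Małecki and Żak (2026). Sums of sets are replaced by their closures where necessary.

The normal case of the next lemma goes back to Landau and Shepp (1970).

LEMMA 2.1. *If $0<q(K)<\infty$ and $c\ge1$, then $q(cK)\ge c\,q(K)$.*

PROOF. Let $\mathbf Z$ be a standard normal $k$-vector, and put $G(s)=\Phi^{-1}(P(\mathbf Z\in sK))$. By (2.1), $G$ is concave. Let $r$ be the distance from the origin to the boundary of $K$. Then $K$ contains the ball of radius $r$ and lies in a half-space tangent to that ball, so $G(s)\le rs$ and $G(s)/s\to r$ as $s\to\infty$. Every chord of $G$ therefore has slope at least $r$, and

$$G(cs)\ge G(s)+(c-1)rs\ge cG(s).$$

This settles the case $\nu=\infty$.

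For $\nu<\infty$, take $\sigma=1$ and put $D(s)=\Phi(G(s))-\Phi(sq(K))$, so that $ED(S)=0$. Since $G(s)/s$ is nondecreasing, there is an $s_0>0$ with $D\le0$ on $(0,s_0)$ and $D\ge0$ on $(s_0,\infty)$. The ratio $\ell$ of the density of $cS$ to that of $S$ is nondecreasing. Thus

$$P(cK)-T(cq(K))=ED(cS)=E[D(S)\{\ell(S)-\ell(s_0)\}]\ge0.\qquad\square$$

LEMMA 2.2. *A minimizer exists at each $t>0$, and every minimizer satisfies $q(K)=t$. The function $W$ is convex and strictly increasing, and $W(t)/t$ is nonincreasing.*

PROOF. A set with $q(K)\ge t$ contains the ball of radius $t$ about the origin. If sets $K_j$ all contain one such ball, their gauge functions are uniformly Lipschitz. Along a subsequence the gauges converge locally uniformly to the gauge of a set $K$. The indicators of the $K_j$ then converge to that of $K$ off its boundary, and $h_K\le\liminf h_{K_j}$. By dominated convergence and Fatou's lemma,

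$$P(K_j\,\Delta\,K)\to0,\qquad w(K)\le\liminf w(K_j). \tag{2.2}$$

This proves existence.

If $q(K)>t$ and $w(K)<\infty$, then $q(cK)\ge t$ for some $c<1$, so $W(t)<w(K)$. Hence minimizers satisfy $q(K)=t$, and $W$ is strictly increasing. Convexity follows from (2.1) and the additivity of support functions. The last assertion follows from Lemma 2.1. □

The next step adapts the lattice argument of Topkis (1978).

LEMMA 2.3. *Let $K$ and $L$ be minimizers at $s$ and $t$, where $0<s\le t$. If $P(K\cap L)>1/2$, then $K\subseteq L$.*

PROOF. The function $W^*=W\circ T^{-1}$ is strictly convex on $(1/2,1)$, by Lemma 2.2 and the strict convexity of $T^{-1}$ there. Let $J$ be the closed convex hull of $K\cup L$. Since $h_J=\max(h_K,h_L)$ and $h_{K\cap L}\le\min(h_K,h_L)$,

$$w(K\cap L)+w(J)\le w(K)+w(L).$$

In particular $w(J)<\infty$, so $P(J)<1$. Put $\delta=P(K\setminus L)$. Then $P(K\cap L)=T(s)-\delta$ and $P(J)\ge T(t)+\delta$. Therefore

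$$W^*(T(s)-\delta)+W^*(T(t)+\delta)\le W^*(T(s))+W^*(T(t)).$$

Strict convexity forces $\delta=0$. Since $L$ is closed and $K$ is the closure of its interior, $K\subseteq L$. □

THEOREM 2.1. *For each $t>0$ there is exactly one minimizer $K_t$, and $K_s\subseteq K_t$ whenever $s<t$. Thus the $\mu$-optimal bounds $\phi_t=h_{K_t}$ are nondecreasing in the confidence level at every point of $X$.*

PROOF. Let $K$ and $L$ be minimizers at $t$. By (2.1), so is $L_\varepsilon=(1-\varepsilon)K+\varepsilon L$. The set $K\cap L_\varepsilon$ contains $(1-\varepsilon)K$, whose probability exceeds $1/2$ for small $\varepsilon$. Lemma 2.3 gives $L_\varepsilon\subseteq K$. Hence $h_L\le h_K$, and by symmetry $K=L$.

The convex function $W$ is continuous on $(0,\infty)$. Uniqueness and (2.2) therefore imply that $P(K_s\Delta K_t)\to0$ as $s\to t$. Given $0<s<t$, uniform continuity provides a partition of $[s,t]$ for which consecutive minimizers have an intersection of probability greater than $1/2$. Apply Lemma 2.3 to each consecutive pair. □

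The restriction on the level is needed.

THEOREM 2.2. *Let $k=2$, and let $\nu$ be arbitrary. For every $\delta>0$ there exist a measure $\mu$ and $\mu$-optimal bounds $\phi$ and $\psi$ such that $1/2-\delta<p(\phi)<p(\psi)<1/2$, but $\phi>\psi$ at an atom of $\mu$.*

PROOF. Let $X=\{(1,c)',(1,-c)',(-1,0)'\}$, where $c>0$. Write $p(a,d)$ for the coverage probability of the bound with values $(a,a,d)$. Its partial derivatives are

$$p_a=\int_{|y|\le(a+d)/c}g(a-c|y|,y)\,dy,\qquad p_d=\int_{|y|\le(a+d)/c}g(-d,y)\,dy.$$

Put $Q(a,d)=p_d/p_a$. By (2.1), $T^{-1}\circ p$ is concave in the three values of a bound. Its gradient at $(a,a,d)$ is proportional to $(1/2,1/2,Q(a,d))$. Hence $(a,a,d)$ is optimal at its own level for the measure with masses in these proportions.

As $d\to\infty$, we have $Q(a,d)\to0$ and

$$p_a\to f(a)=\int_{-\infty}^{\infty} g(a-c|y|,y)\,dy.$$

Differentiation gives $f'(0)>0$. Also $p(0,\infty)=1/2-\pi^{-1}\arctan c$. We can therefore choose $c$ and $0<a<a^*$ so that $f(a)<f(a^*)$ and

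$$1/2-\delta<p(a,\infty)<p(a^*,\infty)<1/2.$$

Since $g(-d,y)$ decreases in $|y|$, the ratio $p_d(a^*,d)/p_d(a,d)$ lies between 1 and $(a^*+d)/(a+d)$. Thus $Q(a^*,d^*)<Q(a,d^*)$ for all large $d^*$. By continuity there is a $d>d^*$ with $Q(a,d)=Q(a^*,d^*)$. For large $d^*$, the bounds $\phi=(a,a,d)$ and $\psi=(a^*,a^*,d^*)$ have the required properties. □

**3. Optimality of one shape at every level.** We first name the property to be studied.

DEFINITION 3.1. The measure $\mu$ is *level-free* if there is a bound $\phi$ such that, at every level above $1/2$, some multiple of $\phi$ is $\mu$-optimal.

Equivalently, the sets $K_t$ are multiples of one another. The property depends only on $\bar\mu$.

Let $\mathbf V$ be uniformly distributed on $U$. For a bound $\phi$ over $U$, put

$$R(u)=\inf\{\phi(x)/x'u:\ x\in U,\ x'u>0\}. \tag{3.1}$$

This is the radial function of $A(\phi)$, and $p(\phi)=EF(R(\mathbf V))$ (Naiman, 1984, Lemma 2.1). The following variational formula corresponds to Naiman's Remark 2.3. For convex bodies it appears in the geometric papers cited in Section 1. We give a proof that allows unbounded sets.

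LEMMA 3.1. *Let $\phi:U\to(0,\infty]$ be lower semicontinuous and not identically infinite. For almost every $u$ with $R(u)<\infty$, the infimum in (3.1) is attained at a unique point $x(u)$. Write $R=R(\mathbf V)$ and $\mathbf x=x(\mathbf V)$. Then, for continuous $f$,*

$$\frac{d}{d\varepsilon}p(\phi+\varepsilon f)\Big|_{\varepsilon=0}=E\{RF'(R)f(\mathbf x)/\phi(\mathbf x);\ R<\infty\}. \tag{3.2}$$

*If $\phi=h_{K_t}$, the right side equals $\lambda\int f\,d\bar\mu$, where $\lambda>0$ does not depend on $f$.*

PROOF. The function $\phi$ is bounded away from zero, and $1/R(u)=\max_x(x'u)_+/\phi(x)$. This maximum defines a finite, convex, positively homogeneous function on $R^k$. Where it is positive, each maximizer $x$ gives a subgradient $x/\phi(x)$. Uniqueness follows from almost everywhere differentiability.

Fix a point $u$ of uniqueness, and write $x=x(u)$. Let $R_\varepsilon$ be the radial function for $\phi+\varepsilon f$, and let $x_\varepsilon$ attain $R_\varepsilon(u)$. For small $|\varepsilon|$,

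$$1+\varepsilon f(x_\varepsilon)/\phi(x_\varepsilon)\le R_\varepsilon(u)/R(u)\le1+\varepsilon f(x)/\phi(x).$$

It follows that $\phi(x_\varepsilon)/x_\varepsilon'u\to R(u)$. Semicontinuity and uniqueness give $x_\varepsilon\to x$, and then $\phi(x_\varepsilon)\to\phi(x)$. So the derivative of $R_\varepsilon(u)$ at zero is $R(u)f(x)/\phi(x)$. If $R(u)=\infty$, then $R_\varepsilon(u)=\infty$. Since $\log(R_\varepsilon/R)=O(\varepsilon)$ uniformly on $\{R<\infty\}$ and $rF'(r)$ is bounded, dominated convergence gives (3.2).

Now let $\phi=h_{K_t}$. If (3.2) is positive, then $p(\phi+\varepsilon f)>T(t)$ for small $\varepsilon>0$, and optimality implies $\int f\,d\bar\mu\ge0$. Two nonzero linear functionals related in this way are positive multiples of each other. □

Let $M$ be the support of $\bar\mu$, and put

$$M^\circ=\{b:x'b\le1,\ \text{all }x\in M\}.$$

The multiples of $M^\circ$ are the sets (1.1) for the Scheffé-type bounds $c\|x\|$ over $M$. Let $\rho(u)$ be the angular distance from $u$ to $M$. Let $N(u)$ be the nearest point of $M$, which is unique for almost every $u$.

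THEOREM 3.1. *The following are equivalent.*

(a) *Multiples of a single bound are $\mu$-optimal at all levels in some nondegenerate subinterval of $(1/2,1)$.*

(b) *Every $K_t$ is a multiple of $M^\circ$. In particular, $\mu$ is level-free, and the optimal bounds are of Scheffé type a.e. $[\mu]$.*

(c) *Conditionally on $\rho(\mathbf V)<\pi/2$, the point $N(\mathbf V)$ has distribution $\bar\mu$ and is independent of $\rho(\mathbf V)$.*

PROOF. Clearly (b) implies (a).

Assume (a). There is then a minimizer $K$ such that $cK$ is a minimizer for all $c$ in an interval. Use the notation of Lemma 3.1 with $\phi=h_K$. Fix a Borel set $D\subseteq U$, and define a finite signed measure on $(0,\infty)$ by

$$\eta(I)=E\big[\{1_D(\mathbf x)-\bar\mu(D)\}/\phi(\mathbf x);\ R\in I\big].$$

Replacing $K$ by $cK$ multiplies $R$ and $\phi$ by $c$ and leaves $\mathbf x$ unchanged. Lemma 3.1 therefore gives

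$$\int crF'(cr)\,\eta(dr)=0 \tag{3.3}$$

for $c$ in an interval.

The function $rF'(r)$ is proportional to $r^k(1+r^2/\nu)^{-(k+\nu)/2}$, or to $r^ke^{-r^2/2}$ if $\nu=\infty$. It is bounded and holomorphic on the sector $|\arg r|<\pi/8$, so (3.3) holds for all $c>0$. Multiplying by $c^{i\omega-1}$ and integrating, we obtain

$$E\|\mathbf B\|^{i\omega}\int r^{-i\omega}\eta(dr)=0\quad\text{for all real }\omega.$$

Apart from nonzero factors, $E\|\mathbf B\|^{i\omega}$ is $\Gamma((k+i\omega)/2)\,\Gamma((\nu-i\omega)/2)$, with the second factor omitted if $\nu=\infty$. It never vanishes, so $\eta=0$.

Condition the law of $\mathbf V$ on $R<\infty$ and reweight it by $1/\phi(\mathbf x)$. We have shown that, under the resulting law, $\mathbf x$ has distribution $\bar\mu$ and is independent of $R$.

Let $r$ be the distance from the origin to the boundary of $K$, so that $\phi\ge r$ on $U$. For each $\delta>0$ the event $R<r+\delta$ has positive probability, by continuity of the radial function. On this event

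$$\phi(\mathbf x)=R\,\mathbf x'\mathbf V<r+\delta.$$

By independence, $\phi<r+\delta$ a.e. $[\bar\mu]$. Hence $\phi=r$ a.e. $[\bar\mu]$, and by semicontinuity $\phi=r$ on $M$. Thus $K\subseteq rM^\circ$ and $w(K)=r=w(rM^\circ)$. By Theorem 2.1, $K=rM^\circ$.

Consequently $R<\infty$ exactly when $\rho(\mathbf V)<\pi/2$. On that event, $R=r/\cos\rho(\mathbf V)$ and $\mathbf x=N(\mathbf V)$ almost surely. The weight $1/\phi(\mathbf x)$ is constant, and (c) follows.

Finally assume (c). Given $t$, choose $r>0$ with $q(rM^\circ)=t$. Let $\phi=r$ on $M$ and $\phi=\infty$ elsewhere on $U$. By (c), the derivative (3.2) is a positive multiple of $\int f\,d\bar\mu$. Let $L$ be compact with $q(L)>t$, and take $f=h_L-r$. Then

$$A(\phi+\varepsilon f)\supseteq(1-\varepsilon)rM^\circ+\varepsilon L.$$

By (2.1) the derivative is positive, so $w(L)>r$. For $c>1$, we may take $L$ to be the intersection of $cK_t$ with a large ball. This gives $cW(t)>r$. Letting $c\downarrow1$ shows that $rM^\circ$ is the minimizer at $t$. □

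REMARK 3.1. With $\mathbf V=\mathbf B/\|\mathbf B\|$, the largest standardized error $\max_{x\in M}x'\mathbf B$ equals $\|\mathbf B\|\cos\rho(\mathbf V)$ and occurs at $N(\mathbf V)$. Under (c), the place where the Scheffé-type bound fails most badly carries no information about how badly it fails.

For measures with densities, two levels already force Bohrer's situation.

COROLLARY 3.1. *Suppose that $\bar\mu$ is absolutely continuous on $U$. Multiples of one bound are $\mu$-optimal at two different levels above $1/2$ if and only if $\bar\mu$ is uniform on $U$.*

PROOF. Sufficiency follows from Theorem 3.1. For necessity, suppose that $K$ and $cK$ are minimizers, with $c\ne1$, and apply Lemma 3.1 to $h_K$. The law of $\mathbf x$ on $\{R<\infty\}$ is equivalent to $\bar\mu$. So, almost surely on this event, $\mathbf x$ is interior to the domain of $h_K$ and is a point of differentiability. Then $R=\|\nabla h_K(\mathbf x)\|$ is a function of $\mathbf x$.

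Comparing (3.2) for $K$ and $cK$, we find that $F'(cR)/F'(R)$ is almost surely constant on $\{R<\infty\}$. This ratio is strictly monotone in $R$. The continuous function $1/R(u)$ therefore takes just one nonzero value. Since $U$ is connected, $K$ is a ball, and (3.2) shows that $\bar\mu$ is uniform. □

COROLLARY 3.2. *If $\mu$ is level-free and $\bar\mu$ has an atom, then $\bar\mu$ is uniform on a finite set.*

PROOF. Let $x$ be an atom. The event $\{N(\mathbf V)=x,\ \rho(\mathbf V)<\delta\}$ lies in a cap of radius $\delta$. By (c), $P\{\rho(\mathbf V)<\delta\}=O(\delta^{k-1})$ as $\delta\to0$. This bounds the number of points of $M$. For small $\delta$ the caps about these points are disjoint and have equal areas, so (c) shows that the masses are equal. □

A hypersurface of $U$ is called *isoparametric* if its principal curvatures are constant. Cecil and Ryan (2015, Chapter 3) give an account of these hypersurfaces. The next theorem is proved in Appendix 1.

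THEOREM 3.2. *Let $k\ge3$, and suppose that $M$ is a compact, connected, embedded $C^\infty$ hypersurface of $U$ without boundary. Then $\mu$ is level-free if and only if $M$ is isoparametric and $\bar\mu$ is its normalized surface measure.*

**4. Examples.** We now apply the results of Section 3 to some familiar bounds, and to two less familiar ones.

(i) *Invariant measures.* Let $\bar\mu$ be the invariant probability measure on an orbit of a closed group of orthogonal matrices. The conditional law of $N(\mathbf V)$ given $\rho(\mathbf V)$ is invariant, so it equals $\bar\mu$. Hence $\mu$ is level-free. This covers Scheffé's intervals, and the intervals of Tukey and Dunnett in balanced layouts.

(ii) *Lebesgue measure.* Let $\mu$ be Lebesgue measure on a convex body $X$ with the origin in its interior. The density of $\bar\mu$ is proportional to the $(k+1)$st power of the radial function of $X$. By Corollary 3.1, one shape is optimal at two levels only if $X$ is a ball about the origin. In the original parameters this is Bohrer's ellipsoid.

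If the model has an intercept, then $X$ lies in a hyperplane missing the origin and $\bar\mu$ is carried by a hemisphere. For a measure with a density on that hyperplane, no shape is optimal at two levels above $1/2$.

(iii) *Two parameters.* Let $k=2$ and let $\mu$ be level-free. If $M=U$, then $\bar\mu$ is uniform by (c). Otherwise an endpoint of a gap in $M$ is an atom, and $\bar\mu$ is uniform on a finite set. At a point whose adjacent gaps have lengths $\theta_1$ and $\theta_2$, the conditional density of $\rho$ on $(0,\pi/2)$ is proportional to

$$1\{\rho<\theta_1/2\}+1\{\rho<\theta_2/2\}.$$

This is the same at all points exactly when $M$ has at most two points or its gaps alternate between two lengths, possibly equal. Thus (i) gives every level-free measure for $k=2$.

For one-sided bounds in simple linear regression, $M$ lies in a semicircle and so has at most two points. In particular, Naiman's measure for the Scheffé-type bound over an interval is not level-free.

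(iv) *Hypersurfaces that are not orbits.* Ozeki and Takeuchi (1975) and Ferus, Karcher and Münzner (1981) constructed infinite families of isoparametric hypersurfaces on which no group of orthogonal matrices acts transitively. There is one for $k=16$. By Theorem 3.2 their surface measures are level-free, so (i) is not exhaustive even among smooth examples.

(v) *The seam of a tennis ball.* Smoothness in Theorem 3.2 cannot be weakened to $C^1$. For $k=3$, start with the two parallels at latitudes $\pm\pi/4$, which form an orbit. Cut the sphere along a great circle through the poles. The parallels meet this circle in four equally spaced points. Turn one hemisphere through a right angle and rejoin it to the other. The result is a connected $C^1$ curve that is not a circle. It is one of the sphere-filling curves of Gerlach and von der Mosel (2011).

From any point of the cutting circle, the distance to either half of the curve is attained at one of the four junctions. Hence every point of the sphere has a nearest point in its own closed hemisphere. On each hemisphere, $N$ and $\rho$ are therefore as they were before the turn. Thus (c) holds, and normalized arc length is level-free.

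We do not have an explicit list of the level-free measures with finite support when $k\ge3$, or of those on submanifolds of higher codimension.

**5. Suboptimality of a fixed shape.** For a measure that is not level-free, every fixed shape loses width at some level. For a bound $\phi$, put $c_t=\inf\{c>0:p(c\phi)\ge T(t)\}$, and define the *efficiency*

$$e_t(\phi)=W(t)\Big/\Big\{c_t\int\phi\,d\mu\Big\}.$$

We take $e_t(\phi)=0$ if either factor in the denominator is infinite.

THEOREM 5.1. *Let $0<t_0<t_1\le\infty$.*

(a) *For every $\mu$, $k$ and $\nu$, there is a finite $s\in[t_0,t_1]$ such that the optimal bound $\phi_s$ satisfies*

$$e_t(\phi_s)\ge\tfrac12\{1+(t_0/t_1)^{1/2}\}\quad\text{for all finite }t\in[t_0,t_1]. \tag{5.1}$$

(b) *If $\nu=\infty$, no larger constant is valid for all $\mu$ and $k$, even when $\phi_s$ is replaced by an arbitrary bound.*

PROOF. For (a), let $\lambda=W(t_1)/t_1$, interpreted as a limit if $t_1=\infty$. Note that $\lambda\ge1$. Put $s=W(t_0)/\lambda$. By Lemma 2.2, $t_0\le s\le t_1$, and for $t$ in this range

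$$W(t)\ge\max\{W(t_0),\lambda t\}=W(t_0)\max(1,t/s).$$

By Lemma 2.1, the critical constant of $\phi_s$ satisfies $c_t\le\max(1,t/s)$. Therefore $e_t(\phi_s)\ge W(t_0)/W(s)$.

If $t_1=\infty$, convexity gives $W(s)\le W(t_0)+\lambda(s-t_0)\le2W(t_0)$, as required. Otherwise, write the chord of $W$ over $[t_0,t_1]$ as $a(y+t)$. Lemma 2.2 gives $a>0$ and $y\ge0$. By convexity,

$$\frac{W(s)}{W(t_0)}\le\frac{ay}{W(t_0)}+\frac a\lambda=\frac{y}{y+t_0}+\frac{t_1}{y+t_1}=H(y),$$

say. The maximum of $H$ occurs at $y=(t_0t_1)^{1/2}$ and equals $2/\{1+(t_0/t_1)^{1/2}\}$. This proves (a).

For (b) it is enough to consider finite $t_1$. Put $y=(t_0t_1)^{1/2}$ and $a_m=\Phi^{-1}(2^{-1/m})$, so that $a_m\sim(2\log m)^{1/2}$. Let $X$ consist of orthonormal vectors $x_0,\dots,x_m$. Give mass 1 to $x_0$ and mass $y/(ma_m)$ to each of the others. We leave this measure unnormalized, since its scale does not affect efficiency.

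For $\varepsilon>0$, consider the bound equal to $t+\varepsilon$ at $x_0$ and to $(1+\varepsilon)a_m$ elsewhere. Its coverage probability tends to $\Phi(t+\varepsilon)$ as $m\to\infty$. Hence $W(t)\le t+y+o(1)$.

Now let $\phi$ have positive efficiency. Rescale it so that the mean of $\phi(x_1),\dots,\phi(x_m)$ is $a_m$, and put $v=\phi(x_0)$. Its average width is $v+y$. Concavity of $\log\Phi$ gives $p(c\phi)\le\Phi(ca_m)^m$, so $c_t\ge1$. The coordinate $x_0$ gives $c_t\ge t/v$. Using the first inequality at $t_0$ and the second at $t_1$, we find that

$$\frac{y}{y+t_0}\,e_{t_0}(\phi)+\frac{t_1}{y+t_1}\,e_{t_1}(\phi)\le\{1+o(1)\}\Big(\frac y{v+y}+\frac v{v+y}\Big)=1+o(1),$$

uniformly in $\phi$. The smaller of the two efficiencies is thus at most $\{1+o(1)\}/H(y)$. □

The proof identifies the level at which to optimize the shape: $s=t_1W(t_0)/W(t_1)$. Table 1 gives some values of the guarantee (5.1). They do not depend on the number of parameters, the region, or the measure.

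TABLE 1. *The right side of* (5.1).

| Range of levels | $\nu=10$ | $\nu=\infty$ |
|---|---|---|
| .90 to .95 | .935 | .941 |
| .95 to .99 | .905 | .920 |
| .90 to .99 | .852 | .871 |
| .90 to .999 | .788 | .822 |

## APPENDIX 1

**Proof of Theorem 3.2.** The hypersurface $M$ separates $U$ into two components. Choose a unit normal field $\xi$, with principal curvatures $\kappa_i(x)$. For $x\in M$, put

$$\gamma_x(\theta)=x\cos\theta+\xi(x)\sin\theta,\qquad J(x,\theta)=\prod_{i=1}^{k-2}\{\cos\theta-\kappa_i(x)\sin\theta\}.$$

The map $x\mapsto\gamma_x(\theta)$ is an immersion exactly where $J(x,\theta)\ne0$.

Let $\tau_\pm(x)$ be the largest $\theta\le\pi/2$ for which $\rho(\gamma_x(\pm\theta))=\theta$. We use the standard facts about the cut locus of a smooth compact submanifold: $\tau_\pm$ are positive and continuous, $J(x,\cdot)>0$ on $(-\tau_-(x),\tau_+(x))$, and the cut locus has measure zero. See, for example, Itoh and Tanaka (2001). By a change of variables, the joint density of $N(\mathbf V)$ and $\rho(\mathbf V)$ on $M\times(0,\pi/2)$ is proportional to

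$$j(x,\theta)=J(x,\theta)1\{\theta<\tau_+(x)\}+J(x,-\theta)1\{\theta<\tau_-(x)\}.$$

The function $j(x,\cdot)$ is right continuous, has limit 2 at zero, and depends continuously on $x$ in $L^1$. Condition (c) of Theorem 3.1 therefore holds if and only if $j$ does not depend on $x$ and $\bar\mu$ is normalized surface measure.

The following lemma deals with the hardest case. Its last step follows the idea used to show that transnormal functions on spheres have isoparametric level sets (Wang, 1987; Miyaoka, 2013). Here the smoothness of the farthest set is not given. Sets of positive reach were used for a related Euclidean problem by Crasta and Fragalà (2016).

LEMMA A.1. *If $\tau_+$ and $\tau_-$ both equal a constant $b<\pi/2$, then $M$ is isoparametric.*

PROOF. The hypothesis implies $\rho\le b$ on $U$. Let $\Omega$ be the component of $U-M$ into which $\xi$ points. Put $\Gamma(x)=\gamma_x(b)$ and $C=\Gamma(M)$. Every $u\in\Omega$ has the form $\gamma_x(\theta)$ with $\theta=\rho(u)\in(0,b]$. Writing $d$ for angular distance, we have

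$$d(u,y)\ge d(x,y)-\theta\ge b-\theta\quad\text{for }y\in C,$$

with equality throughout only if $y=\Gamma(x)$. Thus $u$ has the unique nearest point $\Gamma(x)$ in $C$, and

$$\rho(u)+d(u,C)=b. \tag{A.1}$$

By radial projection, all points of a Euclidean neighborhood of $C$ have unique nearest points in $C$. That is, $C$ has positive reach. Federer (1959, Theorem 4.8) proves the following for such a set. The nearest point map $N_C$ is continuous near $C$. For $y\in C$, the tangent cone $\operatorname{Tan}(y)$ is convex, and $N_C(y+\varepsilon v)=y+\varepsilon v+o(\varepsilon)$ as $\varepsilon\downarrow0$ for each $v\in\operatorname{Tan}(y)$. Finally, $N_C(y+\varepsilon v)=y$ for small $\varepsilon>0$ if and only if $v$ belongs to the polar cone of $\operatorname{Tan}(y)$.

Let $m$ be the largest rank of the differential of $\Gamma$. We claim that the span $E$ of $\operatorname{Tan}(y)$ has dimension at most $m$. Let $\Pi$ be the orthogonal projection onto $E$, and take a closed ball of $E$ inside $\operatorname{Tan}(y)$. On this ball, the continuous maps

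$$v\mapsto\Pi\{N_C(y+\varepsilon v)-y\}/\varepsilon$$

converge to the identity. The convergence is uniform, because distance to $C$ is Lipschitz. By Brouwer's theorem, $\Pi(C)=\Pi\Gamma(M)$ has an interior point in $E$. Sard's theorem now gives $\dim E\le m$.

Let $O$ be the nonempty open set on which $\Gamma$ has rank $m$. Fix $x\in O$ and put $y=\Gamma(x)$. The cone $\operatorname{Tan}(y)$ contains the range of the differential, and by the claim it equals that range. Its polar cone is therefore a linear subspace. Let $v$ be the velocity of $\gamma_x$ at $b$. The polar cone contains $-v$, so it also contains $v$.

It follows that, for small $\delta>0$, the point $u=\gamma_x(b+\delta)$ has nearest point $y$ in $C$. By (A.1), $u=\gamma_{x^*}(b-\delta)$ for some $x^*\in M$ with $\Gamma(x^*)=y$. The two great circles share the arc from $u$ to $y$, so

$$\gamma_{x^*}(\theta)=\gamma_x(2b-\theta)\quad\text{for all }\theta. \tag{A.2}$$

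In particular, $x^*=\gamma_x(2b)$ and $x=\gamma_{x^*}(2b)$. Hence $x\mapsto x^*$ is a local diffeomorphism from $O$ into $M$. Differentiating (A.2) with respect to $x$ gives

$$J(x,2b-\theta)=0\quad\text{if and only if}\quad J(x^*,\theta)=0. \tag{A.3}$$

So $J(x,\cdot)$ has no zero in $(b,3b)$ when $x\in O$.

Write the ordered principal curvatures as $\kappa_i=\cot\theta_i$, where the $\theta_i$ are continuous functions with values in $[b,\pi)$. Each $\theta_i(x)$ is a zero of $J(x,\cdot)$, and the rank of $\Gamma$ is the number of $\theta_i$ different from $b$. On $O$, exactly $m$ of them are at least $3b$ and the others equal $b$. This property passes to limits. Thus $O$ is closed, and by connectedness $O=M$.

Let $Z$ be the set of all $\theta$ such that $J(x,\theta)=0$ for some $x$. By (A.3), $Z$ is symmetric about $b$. The same argument on the other side of $M$ shows that it is symmetric about $-b$. Since $Z$ misses $(-b,b)$, it consists of odd multiples of $b$. The continuous functions $\theta_i$ take values in $Z$, so they are constant. □

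PROOF OF THEOREM 3.2. Suppose that $j$ does not depend on $x$. Put $a=\min(\tau_+,\tau_-)$ and $b=\max(\tau_+,\tau_-)$. The function $j$ is positive exactly on $(0,b)$, so $b$ is constant. Since $J(x,\cdot)$ is analytic and not identically zero, $a$ is the largest number not exceeding $b$ for which $j$ is analytic on $(0,a)$. So $a$ is constant too.

If $a<b$, continuity and connectedness allow us to assume $\tau_+\equiv b$. Then $J(x,\theta)=j(\theta)$ on $(a,b)$. The polynomial $\prod_i\{1-\kappa_i(x)z\}$ does not depend on $x$, and $M$ is isoparametric. If $a=b=\pi/2$, then $J$ has no zero in $(-\pi/2,\pi/2)$, so all the curvatures vanish. The remaining case is Lemma A.1.

Conversely, suppose that $M$ is isoparametric, so that $J$ does not depend on $x$. Let $-\theta_-<0<\theta_+$ be the zeros of $J$ nearest the origin. By Münzner (1980), the parallel hypersurfaces of $M$ and its two focal sets are the level sets of a function $\psi$ on $U$. This function can be taken to have Lipschitz constant 1 and to satisfy $\psi(\gamma_x(\theta))=\theta$ for $-\theta_-\le\theta\le\theta_+$. Hence $\rho(\gamma_x(\theta))=|\theta|$ on this interval, and $\tau_\pm=\min(\theta_\pm,\pi/2)$. Thus $j$ does not depend on $x$. □

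## APPENDIX 2

**Two-sided bounds.** For two-sided bounds, $x'b$ is replaced by $|x'b|$ in (1.1). The problem is then to minimize $w(K)$ over sets symmetric about the origin. On such sets $w$ is unchanged if $\bar\mu$ is averaged with its reflection in the origin. For the averaged measure, the one-sided minimizer $K_t$ is symmetric, because it is unique. It therefore solves the two-sided problem.

Theorem 2.1, all results of Section 3, and Theorem 5.1(a) consequently hold for two-sided bounds, with $\bar\mu$ symmetrized and with $t=T^{-1}(1-\alpha)$ as before.

Example (ii) changes in one respect. Suppose that $\mu$ has a density on the hyperplane of points $(1,z')'$. The symmetrized measure is uniform exactly when this density is proportional to

$$(1+\|z\|^2)^{-(k+1)/2},\qquad z\in R^{k-1}.$$

By Corollary 3.1, this is the only density for which one two-sided shape is optimal at two levels above $1/2$. For $k=2$ it is the weight that Hoel (1951) associated with the Working–Hotelling bound.

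The sharpness assertions in Theorems 2.2 and 5.1(b) concern one-sided bounds. We do not know the best constants in the two-sided case.
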